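# Lower complexity bounds for Block Coordinate Descent on the continuous traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez proved that Block Coordinate Descent with a sufficient descent test finds an approximate KKT point in $O(\varepsilon^{-2})$ iterations, and used it to shorten tours that visit planar polygons in a prescribed order. We show that their bound is sharp, up to logarithmic factors, for this very application. For each descent parameter and each small $\varepsilon$, we construct $O(\log(1/\varepsilon))$ well separated polygons of polylogarithmic size and an initial tour from which $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ iterations are necessary. The bound holds for every feasible method that moves one visit point per iteration and passes the test, whatever the models and the order of the blocks, provided that the complementarity tolerance is zero or small enough. With a bounded number of vertices per polygon, the construction also shows that closing two thirds of the initial optimality gap may take a number of iterations exponential in the number of polygons. This second result covers exact block minimization without the test.

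## 1 Introduction

A shortest tour that visits given polygons in a given order is naturally sought by moving one visit point at a time. Birgin and Martínez [3] did so in their continuous version of the traveling salesman problem, as an application of a Block Coordinate Descent (BCD) method for nonconvex feasible sets. Their method extends ideas of [2] and reaches an approximate KKT point in $O(\varepsilon^{-2})$ iterations. Variants that minimize each block exactly and omit the descent test are used in recent routing heuristics [4, 5], and the same update appears in the rubberband algorithm [15].

The observed behavior is far better than the bound: about 15 cycles per problem were needed in [3]. Since the objective is a convex sum of distances, one may suspect that the exponent 2 is irrelevant to this application. Known lower bounds of order $\varepsilon^{-2}$ do not settle the matter, because they use specially designed objectives [6, 7] or specially designed high-dimensional feasible sets [11]. The NP-hardness of touring nonconvex polygons [1, 8] concerns global optimality. We are not aware of a previous lower bound for BCD on this problem.

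Let $\alpha$ be the descent parameter, and measure lengths in units of $1/\alpha$. We consider methods with feasible iterates that change one visit point per iteration and start from a tour that we prescribe. The complementarity tolerance is zero or sufficiently small. We prove the following.

1. There are instances with $O(\log(1/\varepsilon))$ polygons, at least one unit apart, with polylogarithmic diameter and number of vertices, on which every such method that passes the descent test needs $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ iterations.
2. There are instances with $p$ polygons, of bounded diameter and number of vertices, on which $2^{\Omega(p)}$ iterations are needed to close two thirds of the initial optimality gap. This holds both under the descent test and under exact block minimization. The gap is bounded away from zero independently of $p$, and every critical point closes nine tenths of it.

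An elementary upper bound shows that neither convex polygons nor a fixed number of polygons, of comparable size, could yield the first result.

Our instances are chains in which each stage makes the next one move twice. This idea comes from Nesterov's Chebyshev–Rosenbrock functions [10], for which Jarre [12] proved an exponential lower bound on the number of segments in a descent path. It also underlies exponential examples for 2-opt [9], $k$-means [16], and local search on paths [13]. Three further things are needed here. The doubling must be produced by Euclidean distances alone. It must survive arbitrary block orders and inexact continuous steps. Finally, each stage must pass almost all of its decrease to the next one, since a fixed loss per stage would lower the exponent.

Section 2 fixes the problem and the class of methods. Section 3 analyzes a box-constrained model. Section 4 realizes the model with polygons and proves the lower bounds. Section 5 contains the upper bound, and Section 6 discusses what remains open.

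**Notation.** Norms are Euclidean, and $\nabla_i f$ collects the partial derivatives in block $i$. Superscripts are iteration indices. The letters $\sigma,\nu,\omega$ denote signs in $\{-1,1\}$.

## 2 The problem

Let $\Omega_1,\dots,\Omega_p\subset\mathbb R^2$ be pairwise disjoint simple polygons, regarded as closed regions. We consider
$$
\text{Minimize } f(x)=\|x_p-x_1\|+\sum_{i=1}^{p-1}\|x_{i+1}-x_i\| \ \text{ subject to } x_i\in\Omega_i,\ i=1,\dots,p, \tag{1}
$$
and denote the optimal value by $f_{\min}$.

For $\delta\ge0$, let $C_i^\delta(x_i)$ be the convex cone generated by the outer normals of the edges of $\Omega_i$ at distance at most $\delta$ from $x_i$. It is $\{0\}$ if there are no such edges. Block $i$ is *$(\delta,\varepsilon)$-critical* at a feasible point $x$ if $\|\nabla_i f(x)+z\|\le\varepsilon$ for some $z\in C_i^\delta(x_i)$. The point $x$ is $(\delta,\varepsilon)$-critical if all its blocks are.

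To compare this with [3], let $\chi_i(x)$ be the distance from $-\nabla_i f(x)$ to the polar of the cone of feasible directions of $\Omega_i$ at $x_i$, and put $\chi=\max_i\chi_i$. This polar is contained in $C_i^0(x_i)$. It contains the gradients of the active constraints in any smooth local description of $\Omega_i$. Hence a feasible point that satisfies the KKT conditions of [3] with tolerance $\varepsilon$ and exact complementarity has $\chi\le\varepsilon$, and is $(\delta,\varepsilon)$-critical for every $\delta\geq 0$. For $\delta>0$, the definition in [3] depends on the scaling of the constraints, which is why we use distances to edges.

The next assumption describes the methods to which our bounds apply. It does not restrict the choice of blocks.

**Assumption 1.** *The points $x^0,\dots,x^N$ are feasible. For each $k<N$, the points $x^k$ and $x^{k+1}$ differ at most in one block $i_k$, and at least one of the following holds:*
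$$
f(x^{k+1})\le f(x^k)-\alpha\|x^{k+1}-x^k\|^2, \tag{2}
$$
$$
\text{block } i_k \text{ is } (\delta,\varepsilon)\text{-critical at } x^{k+1}. \tag{3}
$$

Algorithm 3.1 of [3], with feasible trial points, satisfies (2) for all choices of its models and alternatives. This test is what excludes the cycling found by Powell [14]. Global or local minimization over a block satisfies (3).

Suppose that the polygons are at least $1/\alpha$ apart. For $\|u\|,\|v\|\ge1/\alpha$ we have
$$
\left\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\right\|\le\alpha\|u-v\|,\qquad
\|v\|\le\|u\|+\frac{u^T(v-u)}{\|u\|}+\frac\alpha2\|v-u\|^2 .
$$
So the Lipschitz assumption of [3] holds with constant $2\alpha$. If every block is selected at least once in every $m$ iterations, the iteration bound of [3, Theorem 4.2] is
$$
p\,(c_4m)^2\,\frac{f(x^0)-f_{\min}}{\alpha\varepsilon^2}. \tag{4}
$$
Here $c_4=O(\alpha)$ when the model Hessians, the subproblem tolerance, and the minimal regularization parameter are $O(\alpha)$.

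## 3 A model problem

Fix an integer $n\ge2$ and a number $h\in(0,10^{-3}]$. Define
$$
\rho=\frac{1-3h}{2+2h},\qquad c=h^{-4},\qquad M=h^{-10},\qquad b_{-1}=2h,\qquad b_1=1-h,
$$
$$
a(t)=\max\{|t|,h\},\qquad G(t)=\frac{t^2}{2a(t)}+\frac{a(t)}2,\qquad P(d)=\frac{(1+h)/2-d}{\rho}.
$$
Then $G'(t)=t/a(t)$, $2\le1/\rho\le2.01$, and $P(b_\omega)=-\omega(1+h)$. Consequently,
$$
\omega(|t|-b_\omega)\ge-1.1h^2\ \Longrightarrow\ -\omega P(a(t))\ge1+h-3h^2. \tag{5}
$$
Let $\beta(u)=\max\{0,1-|u|/h^2\}$. Put $V_n=0$ and, for $j<n$,
$$
V_j(t)=\Big(2+\frac{3h}4\Big)\int_0^{|t|}\big[\beta(u-b_1)-\beta(u-b_{-1})\big]\,du .
$$

The model has $n$ stages. Stage $j$ has variables $r_j\in[-2,2]$, $t_j\in[-1,1]$, and $d_j\in[h,2]$, and $\xi$ denotes the vector of all the variables. We use the constants $d_0=t_0=2h$ and $r_{n+1}=t_{n+1}=0$. The objective is
$$
E(\xi)=\sum_{j=1}^n\rho^j\left[\frac M2(r_j-t_j)^2+c\Big(\frac{t_j^2}{2d_j}+\frac{d_j}2-G(t_j)\Big)+V_j(t_j)-P(d_{j-1})\,r_j\right]. \tag{6}
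$$
The initial point $\xi^0$ has $r_j=t_j=-1$ and $d_j=1$ for $j=1,\dots,n$.

The first two terms in each bracket are nonnegative. They make $r_j$ follow $t_j$, and $d_j$ follow $a(t_j)$. Through the last term, stage $j+1$ is pushed to the right when $t_j$ is near $0$, and to the left when $t_j$ is near $\pm1$. The function $V_j$ places narrow barriers at $|t_j|=b_{\pm1}$, where $t_j$ must wait until $t_{j+1}$ has nearly reached the end of its interval. Thus one sweep of $t_j$ requires two sweeps of $t_{j+1}$.

The *force* on a variable of stage $j$ is $-\rho^{-j}$ times the corresponding partial derivative of $E$. With
$$
y_j=1-\frac{|t_j|}{d_j},\qquad S_j=c\,t_j\Big(\frac1{a(t_j)}-\frac1{d_j}\Big),
$$
the forces are
$$
\begin{aligned}
F_j^r&=P(d_{j-1})-M(r_j-t_j),\\
F_j^t&=M(r_j-t_j)+S_j-V_j'(t_j),\\
F_j^d&=-c\,y_j(1-y_j/2)-r_{j+1}.
\end{aligned}
$$
On the whole box, $|P|\le4$, $|V_j'|\le3$, $|S_j|\le h^{-5}$, and $1-y_j/2\ge1/2$. If $|t_j|\ge h$, then $S_j=\operatorname{sgn}(t_j)\,c\,y_j$. We will also use
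$$
\omega(d_j-a(t_j))>h^3\ \Longrightarrow\ \omega c\,y_j>500\ \text{ and }\ \omega F_j^d<-200. \tag{7}
$$
Indeed, the premise gives $\omega(d_j-|t_j|)>h^3$, because for $\omega=-1$ it forces $a(t_j)=|t_j|$. Hence $\omega y_j>h^3/2$.

The following assumption says that a variable never moves much beyond a point where its force changes sign.

**Assumption 2.** *The sequence $\xi^0,\dots,\xi^N$ lies in the box, and each step changes at most one variable. If a variable moves in direction $\sigma$, then its force $F$ at the new point satisfies $\sigma F\ge-h^2$.*

In the proofs we omit the subscript $j$ when no confusion is possible. We first show that $t_j$ cannot jump.

**Lemma 3.1.** *Under Assumption 2, $|r_j^k-t_j^k|\le h^4$ for all $j$ and $k$. In particular, a step changes $t_j$ by at most $2h^4$.*

*Proof.* Initially $r=t$. A step that increases $\sigma(r-t)$ moves $r$ in direction $\sigma$ or $t$ in direction $-\sigma$. In either case, Assumption 2 gives $\sigma M(r-t)\le4+h^{-5}+h^2\le Mh^4$ at the new point. The result follows by induction. $\square$

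We say that $t_j$ *advances* in direction $\sigma$ over $I=\{k_1,\dots,k_2\}$ if $\sigma t_j^k<\sigma t_j^{k_2}$ for $k_1\le k<k_2$. The *length* of the advance is $\sigma(t_j^{k_2}-t_j^{k_1})$. The next lemma bounds the force that $r_j$ can transmit during an advance.

**Lemma 3.2.** *Under Assumption 2, if $t_j$ advances in direction $\sigma$ over $I$ with length at least $h^3/2$, then*
$$
\sigma\big(V_j'(t_j^{k_2})-S_j^{k_2}\big)\le\max_{k\in I}\sigma P(d_{j-1}^k)+2h^2 .
$$

*Proof.* Denote the maximum by $\bar P$, and let $k$ be the first index in $I$ that maximizes $\sigma r^k$. If $k>k_1$, then $r$ has just moved in direction $\sigma$, so
$$
\sigma M(r^{k_2}-t^{k_2})\le\sigma M(r^k-t^k)\le\bar P+h^2 .
$$
If $k=k_1$, Lemma 3.1 gives $\sigma M(r^{k_2}-t^{k_2})\le M(h^4-h^3/2)<-4\le\bar P$. The last step of the advance moves $t$ in direction $\sigma$, so $\sigma F^t\ge-h^2$ at $k_2$. Combining these inequalities proves the lemma. $\square$

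**Lemma 3.3.** *Under Assumption 2, $|d_j^k-a(t_j^k)|\le2h^3$ for all $j$ and $k$.*

*Proof.* Put $e^k=d^k-a(t^k)$, so that $e^0=0$. Suppose that $\omega e^{k_2}>2h^3$, and let $k_1<k_2$ be the last index with $\omega e^{k_1}\le h^3$. By (7), $d$ does not move in direction $\omega$ between $k_1$ and $k_2$. Hence $\omega(a(t^{k_1})-a(t^{k_2}))>h^3$. Let $k_3\le k_2$ be the first index after $k_1$ with $\omega(a(t^{k_1})-a(t^{k_3}))\ge h^3/2$.

If $\omega=1$, then $a(t^{k_1})>h+h^3$. By Lemma 3.1, $|t|>h$ and the sign of $t$ is constant from $k_1$ to $k_3$. If $\omega=-1$, then $|t^{k_3}|=a(t^{k_3})>|t^k|$ for $k_1\le k<k_3$.

In both cases $|t^{k_3}|>h$, and $t$ advances over $\{k_1,\dots,k_3\}$ in direction $\sigma=-\omega\operatorname{sgn}(t^{k_3})$ with length at least $h^3/2$. Lemma 3.2 gives $-\sigma S^{k_3}<8$, whereas (7) gives $-\sigma S^{k_3}=\omega c\,y^{k_3}>500$. This is a contradiction. $\square$

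We can now eliminate the variables $r_j$ and $d_j$ from the analysis.

**Lemma 3.4.** *Under Assumption 2, suppose that $t_j$ advances in direction $\sigma$ over $I$ with length at least $h^2$, and that $\nu t_j^k\ge h$ on $I$. Put $\omega=\sigma\nu$. Then*
$$
\sigma V_j'(t_j^{k_2})\le\max_{k\in I}\sigma P(a(t_{j-1}^k))+\max_{k\in I}(-\omega t_{j+1}^k)+6h^2 .
$$

*Proof.* Let $Q=\max_{k\in I}(-\omega r_{j+1}^k)$, so $|Q|\le1+h^4$. On $I$ we have $\sigma S=\omega cy$ and, by Lemma 3.3, $|y|\le2h^2$. Let $k$ be the first index in $I$ that maximizes $\omega d^k$.

If $k>k_1$, Assumption 2 gives $\omega cy^k(1-y^k/2)\le Q+h^2$, whence $\omega cy^k\le Q+3h^2$. Moreover, $\omega y^{k_2}\le\omega y^k$, because $\omega d^{k_2}\le\omega d^k$ and $\omega|t^{k_2}|\ge\omega|t^k|$.

If $k=k_1$, then $\omega(d^{k_2}-|t^{k_2}|)\le2h^3-h^2$, so $\omega cy^{k_2}<-2<Q$.

Thus $\sigma S^{k_2}\le Q+3h^2$ in both cases. Add this to the inequality of Lemma 3.2. By Lemmas 3.1 and 3.3, replacing $r_{j+1}$ by $t_{j+1}$ and $d_{j-1}$ by $a(t_{j-1})$ costs less than $h^2$. $\square$

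Put $\bar t=1-3h/4$. The following lemma shows that each stage waits for the next one, regardless of the order of the updates.

**Lemma 3.5.** *Under Assumption 2, for all $k$, $1\le j<n$, and $\omega=\pm1$,*
$$
\omega(|t_j^k|-b_\omega)>0\ \Longrightarrow\ -\omega t_{j+1}^k\ge\bar t. \tag{8}
$$

*Proof.* The implications hold at $k=0$. Let $k_2$ be the first index at which one fails, and fix the corresponding $j$ and $\omega$. Let $k_1<k_2$ be the last index with $\omega(|t_j|-b_\omega)\le-h^2$, or put $k_1=0$ if there is none. By Lemma 3.1, on $I=\{k_1,\dots,k_2\}$ we have $\omega(|t_j|-b_\omega)\ge-h^2-2h^4$. So (5) applies to $t_j$ throughout $I$.

*Case 1: $-\omega t_{j+1}^k\ge1-h/2$ for some $k\in I$.* This includes the case in which $k_1=0$ was chosen by default, since then $\omega=1$ and $t_{j+1}^0=-1$. Let $k'\le k_2$ be the first index after $k$ with $-\omega t_{j+1}<\bar t$. Then $t_{j+1}$ advances in direction $\omega$ over $\{k,\dots,k'\}$, with length at least $h/4$. On these indices, $-\omega t_{j+1}\ge\bar t-2h^4>b_1+h^2$, so $V_{j+1}'$ vanishes. Lemma 3.4 and (5) give
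$$
0\le-(1+h-3h^2)+1+6h^2,
$$
which is false.

*Case 2: $-\omega t_{j+1}<1-h/2$ throughout $I$.* Let $k'$ be the first index in $I$ with $\omega(|t_j|-b_\omega)>0$. On $I'=\{k_1,\dots,k'\}$, the number $|t_j|$ is within $h^2+2h^4$ of $b_\omega$. Hence $t_j$ has a constant sign $\nu$, satisfies $h\le|t_j|<\bar t$, and advances in direction $\sigma=\omega\nu$ with length at least $h^2$.

We claim that $b_{-1}\le|t_{j-1}|\le b_1$ on $I'$. For $j=1$ this holds by definition. For $j>1$ and $k<k'$, it follows from (8) for stage $j-1$. It also holds at $k'$, because that step changes only $t_j$. Therefore $|P(a(t_{j-1}))|\le1+h$ on $I'$.

Finally, $|t_j^{k'}|$ is within $2h^4$ of $b_\omega$. So Lemma 3.4 gives
$$
(2+3h/4)(1-2h^2)\le\sigma V_j'(t_j^{k'})\le(1+h)+(1-h/2)+6h^2 .
$$
This implies $h/4\le11h^2$, which is false. $\square$

A variable is *at rest* at $\xi$ if its force satisfies $\sigma F\le h^2$ for each direction $\sigma$ in which the variable can move within its interval. A point is at rest if all its variables are. The next lemma locates all such points.

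**Lemma 3.6.** *If $\xi$ is at rest, then $M|r_j-t_j|\le5$ and $|d_j-a(t_j)|\le h^3$ for all $j$. Moreover, $t_1=1$ and $t_2=\dots=t_n=-1$.*

*Proof.* If $\sigma M(r-t)>5$, then $r$ can move in direction $-\sigma$ and $-\sigma F^r>1$. If $\omega(d-a(t))>h^3$, then $d$ can move in direction $-\omega$ and (7) applies. This proves the first assertion. In particular, $|r|<2$ and $d<2$. Hence $|F^r|\le h^2$ and $F^d\le h^2$, with $|F^d|\le h^2$ if $d>h$.

Next we show that
$$
|S_j|\le1+2h^2,\qquad\text{and}\qquad |S_j+\operatorname{sgn}(t_j)\,t_{j+1}|\le2h^2\ \text{ if } V_j'(t_j)\ne0. \tag{9}
$$
If $d>h$, then $|F^d|\le h^2$ yields $|y|\le3/c$, and hence $|cy+t_{j+1}|\le2h^2$. Here $S=\operatorname{sgn}(t)cy$ for $|t|\ge h$, while $|S|=c(|t|/h-|t|/d)\le cy$ for $|t|<h$. If $d=h$, then $S=0$ for $|t|\le h$, while $|S|=-cy\le F^d+r_{j+1}\le1+2h^2$ for $|t|>h$. Since $V_j'(t)\ne0$ implies $|t|>2h-h^2$ and therefore $d>h$, we obtain (9).

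We now prove, by downward induction on $j$, that
$$
\sigma P(a(t_{j-1}))\ge1+h-3h^2\ \Longrightarrow\ t_j=\sigma. \tag{10}
$$
Suppose that the premise holds and $t_j\ne\sigma$. Then $\sigma(F_j^r+F_j^t)\le2h^2$, so
$$
|V_j'(t_j)-S_j|\ge1+h-6h^2. \tag{11}
$$
By (9), $V_j'(t_j)\ne0$. Thus $j<n$ and $|t_j|$ is within $h^2$ of some $b_\omega$. By (5) and the inductive hypothesis, $t_{j+1}=-\omega$. Consequently, $S_j$ is within $2h^2$ of $\omega\operatorname{sgn}(t_j)$, which is also the sign of $V_j'(t_j)$. Since $|V_j'|\le2+3h/4$, we get $|V_j'(t_j)-S_j|\le1+3h/4+2h^2$, contradicting (11).

Since $P(a(t_0))=1+h$, (10) gives $t_1=1$. Then (5) and (10) give $t_j=-1$ successively for $j\ge2$. $\square$

Let $\xi^*$ be the point obtained from $\xi^0$ by setting $r_1=t_1=1$. The following theorem collects what we need from the model.

**Theorem 3.1.** *We have $E(\xi^0)-E(\xi^*)=1-3h$, and $|E(\xi)-E(\xi^*)|\le h$ at every point at rest. If Assumption 2 holds and $E(\xi^N)-E(\xi^*)\le0.4$, then*
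$$
N\ge2^{n-2}\qquad\text{and}\qquad\sum_{k<N}|d_n^{k+1}-d_n^k|\ge2^{n-2}.
$$

*Proof.* The first identity is $2\rho(1+h)=1-3h$. At a point at rest, Lemma 3.6 shows that each bracket in (6) differs from its value at $\xi^*$ by at most $13/M+2h^2\le h$. Since $\sum_{j\ge1}\rho^j<1$, the second assertion follows.

Now let Assumption 2 hold. The first two terms of each bracket are nonnegative and vanish at $\xi^*$, and $|V_j|\le3h^2$. For $j\ge2$, Lemmas 3.1 and 3.3 give $-P(d_{j-1})r_j\ge-|P(1)|-h^2$, whereas this term equals $-|P(1)|$ at $\xi^*$. For $j=1$, the term is at least $-(1+h)t_1-h^2$. Therefore
$$
E(\xi^N)-E(\xi^*)\ge\tfrac12(1-3h)(1-t_1^N)-7h^2 ,
$$
and the hypothesis forces $t_1^N>0$.

Call an interval of indices a *sweep* of $t_j$ if, at its two endpoints, $t_j$ has opposite signs and absolute value at least $\bar t$. By Lemma 3.1, $|t_1|<2h$ at some index. There $t_2\ge\bar t$ by (8), so $t_2$ has a sweep.

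Let $j<n$. At both endpoints of a sweep of $t_j$, (8) gives $t_{j+1}\le-\bar t$. At some intermediate index $|t_j|<2h$, and there $t_{j+1}\ge\bar t$. So each sweep of $t_j$ splits into two sweeps of $t_{j+1}$. It follows that $t_n$ has $2^{n-2}$ sweeps with no step in common. By Lemma 3.3, in each of them $d_n$ goes from above $0.9$ to below $0.1$ and back. $\square$

## 4 Lower complexity bounds

We first realize the model with polygonal curves, and then thicken the curves into polygons. The tour resembles a staircase. The variables $r_j$ and $t_j$ move two consecutive corners along short, almost diagonal curves, whose shapes generate the terms of (6) that involve only $r_j$ or only $t_j$. The variable $d_j$ moves a point along a horizontal segment almost parallel to the tour. The length of this segment does not decrease with $j$, which is what makes the sweeps expensive under (2).

Given $w>0$, put
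$$
s=\sqrt\rho\in[0.7,0.71],\qquad w_j=ws^j,\qquad K_j=sw_j^2,\qquad\ell=\frac1{sM},\qquad X(d)=\frac d{d+sc},
$$
$$
\varphi(r)=-\frac{(1+h)r}{2s}-\frac{(c+r)^2}2,\qquad\psi_j(t)=s\big(V_j(t)-cG(t)\big)-\frac{t^2}2 .
$$
Let $\hat\varphi$ and $\hat\psi_j$ be the piecewise linear interpolants on $\lceil4h^{-8}\rceil$ equal subintervals of $[-2,2]$ and $[-1,1]$, respectively. The derivatives $\varphi'$ and $\psi_j'$ are $h^{-5}$-Lipschitz, so the interpolation errors are $h^3$-Lipschitz.

Set $O_0=(0,0)$ and $O_j=O_{j-1}+(1,\ell+cw_j)$, and define
$$
\begin{aligned}
R_j(r)&=O_j+\big(w_jr,\ -\ell+w_jr-w_j^2\hat\varphi(r)\big),\\
T_j(t)&=O_j+\big(w_jt,\ w_jt+w_j^2\hat\psi_j(t)\big),\\
D_j(d)&=O_j+\big(X(d),\ 0\big).
\end{aligned}
$$
Let $L(\xi)$ be the length of the closed tour through
$$
D_0(2h),\ R_1(r_1),\ T_1(t_1),\ D_1(d_1),\ \dots,\ R_n(r_n),\ T_n(t_n),\ D_n(d_n),\ R_{n+1}(0). \tag{12}
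$$

The next lemma says that $L$ reproduces the forces of the model at the scale of every stage.

**Lemma 4.1.** *There is an absolute constant $A_0\ge12$ such that, if $w\le h^{A_0}$, the function $L-sw^2E$ is Lipschitz with constant $K_jh^2/2$ in each variable of stage $j$.*

*Proof.* We claim that
$$
\begin{aligned}
\|T_j(t)-R_j(r)\|&\approx\ell+w_j(t-r)+w_j^2\Big[\hat\psi_j(t)+\hat\varphi(r)+\frac{(t-r)^2}{2\ell}\Big],\\
\|D_j(d)-T_j(t)\|&\approx X(d)-w_jt+\frac{w_j^2t^2}{2X(d)},\\
\|R_j(r)-D_{j-1}(d)\|&\approx1-X(d)+w_jr+\frac{w_j^2(c+r)^2}{2(1-X(d))},
\end{aligned} \tag{13}
$$
where each error has Lipschitz constant at most $w_j^3h^{-B}$, for an absolute constant $B$.

To see this, note that each of the three vectors has components, up to order and sign, of the form $u=u_0+w_ju_1$ and $v=w_j(v_0+w_jv_1)$. Here $u_0\in\{\ell,X,1-X\}$ is at least $h^{10}$. The values and Lipschitz constants of $u_0,u_1,v_0,v_1$ are bounded by a fixed power of $1/h$. For $A_0$ large we have $u\ge h^{10}/2$, and
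$$
\sqrt{u^2+v^2}=u+w_j^2\,\Theta,\qquad\Theta=\frac{(v_0+w_jv_1)^2}{u+\sqrt{u^2+v^2}} .
$$
As a function of $(w_j,u_0,u_1,v_0,v_1)$, the quantity $\Theta$ has second derivatives bounded by a fixed power of $1/h$, and it equals $v_0^2/(2u_0)$ at $w_j=0$. The mean value theorem, applied to its gradient, proves the claim.

Now add the right-hand sides of (13) along the tour, whose closing edge has constant length. The terms $X(d_j)$, $w_jt_j$, and $w_jr_j$ cancel for $j=1,\dots,n$. Using $1/X=1+sc/d$, $1/(1-X)=1+d/(sc)$, and $K_{j-1}=w_j^2/s$, we find
$$
\frac{w_j^2}{2\ell}=K_j\frac M2,\qquad
w_j^2\Big[\psi_j(t_j)+\frac{t_j^2}{2X(d_j)}\Big]=K_j\Big[V_j(t_j)-cG(t_j)+\frac{ct_j^2}{2d_j}\Big],
$$
$$
w_j^2\Big[\varphi(r_j)+\frac{(c+r_j)^2}{2(1-X(d_{j-1}))}\Big]=K_{j-1}\frac{cd_{j-1}}2-K_jP(d_{j-1})r_j+K_{j-1}\frac{d_{j-1}r_j^2}{2c}.
$$
The last identity is used for $j=1,\dots,n+1$, where $r_{n+1}=0$.

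Since $K_j=sw^2\rho^j$, the difference $L-sw^2E$ consists of a constant, the interpolation errors, the terms $K_{j-1}d_{j-1}r_j^2/(2c)$, and the errors in (13). In a variable of stage $j$, the last three have Lipschitz constants at most $2h^3K_j$, $9h^4K_j$, and $3wh^{-B}K_j$, respectively. Their sum is at most $K_jh^2/2$ if $A_0\ge B+3$. $\square$

From now on, let $w\le h^{A_0}$. The curves $R_j,T_j,D_j$ are then graphs over the horizontal axis, with slopes in $[0,2]$. The derivative of the abscissa with respect to the variable lies in $[w_j,1]$. For $D_j$ it is $X'\ge h^4$.

Put $\lambda=M/\alpha$, and let $x(\xi)$ be the tour (12) dilated by $\lambda$, so that $f(x(\xi))=\lambda L(\xi)$. The next two lemmas translate (2) and (3) into conditions on the model.

**Lemma 4.2.** *Suppose that $\xi'$ is obtained from $\xi$ by moving one variable in direction $\sigma$, and that the step from $x(\xi)$ to $x(\xi')$ satisfies (2). Then the force on that variable satisfies $\sigma F(\xi')\ge-h^2$.*

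*Proof.* Let the variable belong to stage $j$ and change by $e>0$ in absolute value. Each force is $2M$-Lipschitz in its own variable. So (2) and Lemma 4.1 give
$$
\alpha\lambda w_j^2e^2\le L(\xi)-L(\xi')\le K_j\big[(\sigma F(\xi')+h^2/2)\,e+Me^2\big].
$$
The result follows because $\alpha\lambda w_j^2\ge MK_j$. $\square$

For $\tau>0$, we define an instance of (1) with $p=3n+2$ polygons. Add the segment $\{0\}\times[0,\tau]$ to each of the $3n$ dilated curves, and add the square $[0,\tau]^2$ to the first and last points of the dilated tour. Each thickened curve is a simple polygon bounded by a lower chain, an upper chain, and two vertical edges.

**Lemma 4.3.** *Let $\varepsilon\le h^3w^2\rho^n$. Suppose that, along a sequence $\tau\to0$, feasible points $x^\tau$ converge to $x(\xi)$, and that a fixed block $i$, with $1<i<p$, is $(\tau/5,\varepsilon)$-critical at $x^\tau$. Then the corresponding variable is at rest at $\xi$.*

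*Proof.* Let the variable belong to stage $j$, and suppose that it can move in direction $\sigma$. For small $\tau$, the vertical edge on side $\sigma$ is farther than $\tau/5$ from $x_i^\tau$. The two chains are at least $\tau/\sqrt5>2\tau/5$ apart, so at most one of them contributes to $C_i^{\tau/5}(x_i^\tau)$. Every element of this cone therefore has the form
$$
z=z_1(-\mu,1)+z_2(-\sigma,0),\qquad z_1\in\mathbb R,\ z_2\ge0,
$$
where $\mu$ is a convex combination of the slopes of the one or two pieces of the curve that contain the limit point.

Since $\sigma z^T(1,\mu)\le0$, criticality gives $\sigma\nabla_if(x^\tau)^T(1,\mu)\ge-3\varepsilon$. Passing to the limit along a subsequence, we obtain the same inequality at $x(\xi)$. By linearity, it holds there with $\mu$ equal to the slope of one of those pieces.

The one-sided derivative of $L$ along that piece is $\nabla_if(x(\xi))^T(1,\mu)$ multiplied by a number in $(0,1]$. By Lemma 4.1, it differs from $-K_jF(\xi)$ by at most $K_jh^2/2$. Hence
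$$
\sigma F(\xi)\le h^2/2+3\varepsilon/K_j\le h^2/2+3h^3/s\le h^2 .\qquad\square
$$

We can now state the main result. Its lower bounds concern the number of iterations needed to close two thirds of the initial gap. By part (b), they also bound the number needed to reach a critical point.

**Theorem 4.1.** *There is an absolute constant $A$ with the following property. Let $\alpha>0$, $n\ge2$, $h\in(0,10^{-3}]$, $\rho=(1-3h)/(2+2h)$, and $0<\varepsilon\le h^A\rho^n$. Then there exist an instance of (1) with $p=3n+2$, a feasible point $x^0$, and $\delta>0$ such that, with $\Delta=f(x^0)-f_{\min}$:*

*(a) Each polygon has at most $h^{-9}$ vertices and diameter at most $h^{-7}/\alpha$. The polygons are at least $1/\alpha$ apart and lie in a square of side $(n+2)h^{-10}/\alpha$.*

*(b) We have $\Delta\ge\varepsilon/(\alpha\rho^n)$, and every $(\delta,\varepsilon)$-critical point satisfies $f(x)-f_{\min}\le\Delta/10$.*

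*(c) If a sequence starting at $x^0$ satisfies Assumption 1 and $f(x^N)-f_{\min}\le\Delta/3$, then $N\ge2^{n-2}$.*

*(d) If, in addition, (2) holds at every iteration, then*
$$
N\ge\frac{h^3(4\rho)^n}{\varepsilon}.
$$

*The statements remain true for every smaller $\delta\ge0$.*

*Proof.* Take $A=2A_0+3$ and define $w$ by $\varepsilon=h^3w^2\rho^n$, so that $w\le h^{A_0}$. Put $x^0=x(\xi^0)$ and $\delta=\tau/5$. We show that every sufficiently small $\tau$ works.

(a) The bound on the vertices follows from the construction. Before dilation, $R_j$ lies within $3w$ of $O_j-(0,\ell)$, $T_j$ lies within $3w$ of $O_j$, and $D_j$ lies in $O_j+[h^5,3h^4]\times\{0\}$. Since $\ell\ge1.4h^{10}$, the curves are at least $1.3h^{10}$ apart. Their diameters are at most $3h^4$, and they lie in a square of side $n+3/2$. Dilating by $h^{-10}/\alpha$ proves (a) for small $\tau$.

(b) Put $U=\lambda sw^2$ and $f^*=f(x(\xi^*))$. The three intervals of each stage have total length less than $8$, so Lemma 4.1 gives
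$$
\left|\frac{f(x(\xi))-f^*}{U}-\big(E(\xi)-E(\xi^*)\big)\right|\le4h^2. \tag{14}
$$
By Lemma 4.3, every limit of $(\tau/5,\varepsilon)$-critical points as $\tau\to0$ has the form $x(\xi)$ with $\xi$ at rest. By compactness, (14), and Theorem 3.1, all critical points satisfy $|f(x)-f^*|\le2hU$ when $\tau$ is small. This includes the global minimizers. Hence
$$
f^*-2hU\le f_{\min}\le f^*,\qquad0.99\,U\le\Delta\le1.01\,U. \tag{15}
$$
Since $U=sh^{-13}\varepsilon/(\alpha\rho^n)$, part (b) follows.

(c) and (d) Suppose that one of these assertions fails along a sequence $\tau\to0$. The lengths of the offending sequences are bounded independently of $\tau$. Passing to a subsequence, we may assume that they have the same length $N$, use the same blocks, and satisfy the same one of (2) and (3) at each iteration. In the case of (d), this condition is always (2). We may also assume that their iterates converge to points $x(\xi^0),\dots,x(\xi^N)$.

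The limit sequence satisfies Assumption 2. Indeed, steps in the first or last block become null steps. Condition (2) passes to the limit, and then Lemma 4.2 applies. If (3) holds instead, Lemma 4.3 shows that the variable is at rest at the new point. Having moved in direction $\sigma$, it can move in direction $-\sigma$, so $\sigma F\ge-h^2$.

By (14) and (15), $E(\xi^N)-E(\xi^*)\le1.01/3+4h^2<0.4$. So Theorem 3.1 gives $N\ge2^{n-2}$. Since $X'\ge h^4$, it also shows that the visit point on $D_n$ travels a distance of at least $\lambda h^42^{n-2}$. If (2) always holds, the Cauchy–Schwarz inequality yields
$$
\lambda^2h^84^{n-2}\le N\sum_{k<N}\|x(\xi^{k+1})-x(\xi^k)\|^2\le N\,\frac{1.01\,U}{\alpha}\le N\lambda^2h^{10}w^2 .
$$
Thus $N\ge4^n/w^2=h^3(4\rho)^n/\varepsilon$. In either case we contradict the assumed failure.

Finally, decreasing $\delta$ only makes criticality and (3) more restrictive. $\square$

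Three choices of the parameters give the results announced in the introduction, together with a version for polygons with a bounded number of vertices.

**Corollary 4.1.** *Let $\alpha>0$. In each statement below, the polygons are at least $1/\alpha$ apart, the initial point is prescribed, $\delta\ge0$ is sufficiently small, and Assumption 1 holds.*

*(i) For every small $\varepsilon$, there is an instance with $O(\log(1/\varepsilon))$ polygons and $\mathrm{polylog}(1/\varepsilon)$ vertices, contained in a square of side $\mathrm{polylog}(1/\varepsilon)/\alpha$, on which every sequence that always satisfies (2) needs at least $\varepsilon^{-2}/\mathrm{polylog}(1/\varepsilon)$ iterations to reach a $(\delta,\varepsilon)$-critical point.*

*(ii) For every $\kappa>0$, the same holds with the lower bound $\varepsilon^{-2+\kappa}$ and with a number of vertices per polygon that depends only on $\kappa$.*

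*(iii) For every $p=3n+2\ge8$, there are $\varepsilon>0$ and an instance with $p$ polygons, each with $O(1)$ vertices and diameter $O(1/\alpha)$, for which $\alpha\Delta$ is bounded below by an absolute positive constant and closing two thirds of $\Delta$ takes at least $2^{(p-8)/3}$ iterations. In particular, this holds for exact block minimization with any block order and any rule for breaking ties.*

*Proof.* (i) Let $n$ be the largest integer with $e^{-5}n^{-A}2^{-n}\ge\varepsilon$, and put $h=1/n$. For small $\varepsilon$ we have $1000\le n\le\log_2(1/\varepsilon)$ and $(2\rho)^n\ge(1-4/n)^n\ge e^{-5}$. So Theorem 4.1 applies and gives $N\ge e^{-5}n^{-3}2^n/\varepsilon$. By the maximality of $n$, we have $2^n\ge e^{-5}(n+1)^{-A}/(2\varepsilon)$, which proves the bound.

(ii) Fix $h$ so small that $q=\log(4\rho)/\log(1/\rho)>1-\kappa$. Let $n$ be the largest integer with $h^A\rho^n\ge\varepsilon$. Then $(4\rho)^n=\rho^{-nq}\ge(\rho h^A/\varepsilon)^q$, and part (d) gives the bound for small $\varepsilon$.

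(iii) Take $h=10^{-3}$ and $\varepsilon=h^A\rho^n$. $\square$

**Remark.** On the instances in (i), $\alpha\Delta$ is polylogarithmic in $1/\varepsilon$. With the cyclic order and $c_4=O(\alpha)$, the upper bound (4) is therefore $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$. The two bounds agree up to logarithmic factors.

## 5 How many polygons are necessary

We now show that a much smaller construction is impossible. The following assumption holds for Algorithm 3.1 of [3] with $\delta=0$ and feasible iterates, under the hypotheses of [3, Theorem 4.1]. The inequality is established in the proof of that theorem.

**Assumption 3.** *The iterates are feasible, (2) holds at every iteration, and there are $m\ge1$ and $c_4>0$ such that, for all $k>m$,*
$$
\chi(x^k)\le c_4\sum_{l=k-m+1}^k\|x^l-x^{l-1}\|.
$$

The proof below is the usual argument for convex problems, applied to each product of convex pieces.

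**Theorem 5.1.** *Suppose that Assumption 3 holds, and that each polygon has diameter at most $\Lambda$ and is a union of at most $v$ closed convex sets. If $0<\varepsilon\le1$, then $\chi(x^k)\le\varepsilon$ for some*
$$
k\le2m+m\,v^p\left(\log_2\frac4\varepsilon+\frac{4c_4^2\,m\,p\,\Lambda}{\alpha\varepsilon}\right).
$$

*Proof.* Consider only the indices $k=2m,3m,\dots$. By Assumption 3 and the Cauchy–Schwarz inequality,
$$
f(x^{k-m})-f(x^k)\ge\frac{\alpha\,\chi(x^k)^2}{c_4^2m}.
$$
The feasible set is covered by at most $v^p$ products $Q$ of convex pieces. If $x^k\in Q$, the convexity of $f$ gives $f(x^k)-\min_Qf\le p\Lambda\,\chi(x^k)$.

Fix $Q$ and $e>0$, and suppose that $q$ of our indices satisfy $x^k\in Q$ and $e<\chi(x^k)\le2e$. Comparing the first with the last, we get $(q-1)\alpha e^2/(c_4^2m)\le2p\Lambda e$.

Since $\chi\le2$, it suffices to consider $e=\varepsilon,2\varepsilon,4\varepsilon,\dots$ with $e<2$. There are at most $\log_2(4/\varepsilon)$ such values. Summing the bound on $q$ over $e$ and $Q$ bounds the number of our indices with $\chi(x^k)>\varepsilon$, and the theorem follows. $\square$

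For convex polygons $v=1$, and the exponent of $1/\varepsilon$ is one. The exponent is also one for any fixed instance.

More generally, suppose that the number of vertices per polygon is bounded, and that $m$, $c_4/\alpha$, and $\alpha\Lambda$ are polynomially bounded in $p$. Triangulating the polygons, we obtain the bound $2^{O(p)}/\varepsilon$. Thus the order $\log(1/\varepsilon)$ of the number of polygons in Corollary 4.1(ii) cannot be reduced when $\kappa<1$. Conversely, Theorem 4.1(d) with $h=10^{-3}$ gives the lower bound $2^{\Omega(p)}/\varepsilon$ for all $\varepsilon\le h^A\rho^n$, so an exponential factor in Theorem 5.1 is unavoidable.

## 6 Conclusions

The exponent in the complexity bound of [3] cannot be lowered by restricting the method to tours through a few well separated polygons. No choice of models or of the order of the blocks helps, because the lower bound uses only feasibility, the descent test, and the fact that one visit point moves at a time. Replacing the test by exact block minimization still leaves a worst case that is exponential in the number of polygons.

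The instances are artificial. Their polygons are thin and have very different sizes, and we made no attempt to reduce the large constants. The thickness and the admissible $\delta$ come from a compactness argument, so we claim no bound on the number of bits in the coordinates. It remains open whether the logarithmic loss in Corollary 4.1(i) can be removed, whether fat polygons of comparable size admit better bounds, and what happens when a block contains several consecutive visit points.
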